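# On Decomposing the Proximal Map under Arbitrary Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yu proved that, in dimension at least two, a closed convex function $f$ that is finite at the origin satisfies $\mathsf P_{f+\kappa}=\mathsf P_f\circ\mathsf P_\kappa$ for every gauge $\kappa$ exactly when $f$ is radial. We extend this theorem from the full orthogonal group to every compact group $G$ of orthogonal matrices. First, we list all real-valued convex regularizers that decompose with every $G$-invariant function. Second, we characterize the functions that decompose with all of these regularizers, and show that one gauge suffices as a test. It follows that real-valued tests characterize $G$-invariance if and only if $G$ has the orbits of a connected polar representation. An intrinsic criterion, valid for any group on any Hilbert space, underlies the proofs.

## 1 Introduction

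Sums of regularizers are a standard way to ask for several kinds of structure at once. Such a sum is cheap to use in a proximal algorithm when its proximal map is the composition of those of its terms. This happens for the fused lasso [2], for tree-structured group norms [3], and for scalar thresholding [4].

Yu [1] explained these identities by one sufficient condition, which was revisited in [5]. His main theorem [1, Theorem 4] pairs two classes: the radial functions are exactly those that decompose with every gauge. For permutation symmetry he gave sufficient results, announced their extension to Lovász extensions, and asked which functions have a proximal map preserving the cones of a polyhedral gauge. Reflection groups also appear in Vu's study of generalized lasso penalties [6].

Our goal is to find the counterpart of Yu's theorem for every compact symmetry group. Convex analysis under symmetry is usually developed for groups with a sorting or spectral decomposition [7, 8], which are closely tied to polar representations [9, 10]. The nearest geometric result is Gichev's [9]: the convex hulls of orbits are closed under Minkowski addition exactly for polar groups whose Weyl group is a reflection group. That theorem concerns all orbits at once, and only invariant sets. Here we assume no decomposition of the group and no invariance of the regularizer.

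Section 2 collects background. In Section 3.1 we reduce the problem to an additivity property, and in Section 3.2 we extend Yu's theorem in Hilbert space. Our main results are Theorem 3 in Section 3.3, which classifies the regularizers, and Theorem 4 in Section 3.4, which characterizes their partners. For a connected irreducible group the classification leaves three possibilities: all gauges, a finite-dimensional family, or affine functions only. Theorem 4 also answers Yu's question when the cones are the chambers of a reflection group. To our knowledge both theorems are new.

Throughout, $\mathsf q=\frac12\|\cdot\|^2$, and $\iota_C$ is $0$ on $C$ and $\infty$ elsewhere.

## 2 Preliminary

Let $\mathcal H$ be a real Hilbert space and $\Gamma_0$ its set of closed proper convex functions. We use standard convex analysis [15] freely. In particular,
$$\mathsf P_f=(\mathsf{Id}+\partial f)^{-1}=\nabla(f+\mathsf q)^*,\qquad \mathsf P_f+\mathsf P_{f^*}=\mathsf{Id},$$
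and each $f\in\Gamma_0$ is the supremum of the affine minorants given by its subgradients.

We say that $(f,g)$ *decomposes* if $\mathsf P_{f+g}=\mathsf P_f\circ\mathsf P_g$; only pairs with $f+g\not\equiv\infty$ are considered. By [1, Theorem 1], it suffices that
$$\partial g(x)\subseteq\partial g(\mathsf P_f x)\quad\text{for all }x.\tag{1}$$

A *gauge* is a positively homogeneous $\kappa\in\Gamma_0$, possibly taking negative values. It satisfies $\partial\kappa(x)=\{v\in\partial\kappa(0):\langle v,x\rangle=\kappa(x)\}$. If $\kappa$ is linear on a finite-dimensional convex cone $B$, then
$$\partial\kappa(x)\subseteq\partial\kappa(z)\quad\text{for }x\in\operatorname{ri}B,\ z\in B,\tag{2}$$
because a nonnegative linear function on $B$ that vanishes at $x$ vanishes on $B$.

**Alignment.** For a group $G$ of orthogonal operators put
$$\sigma_a(x)=\sup_{U\in G}\langle Ua,x\rangle=\sigma_x(a).$$
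Call $a$ and $x$ *aligned* if $\sigma_a(x)=\langle a,x\rangle$. The vectors aligned with $a$ form a closed convex cone $D(a)$.

Suppose $f$ is $G$-invariant and $z=\mathsf P_fx$. Then $f(z)=f(Uz)\ge f(z)+\langle x-z,Uz-z\rangle$, so
$$\mathsf P_fx\ \text{ is aligned with }x-\mathsf P_fx\text{, and hence with }x.\tag{3}$$

**Compact groups.** For the rest of this section, $\dim\mathcal H<\infty$ and $G$ is compact. Write $G^0$ for its identity component, $\mathfrak g$ for its Lie algebra, and $G_x,\mathfrak g_x$ for stabilizers. The normal space $N_x=(\mathfrak gx)^\perp$ contains $D(x)$, so it meets every orbit. The set $\partial\sigma_a(x)$ is the convex hull of the points of $Ga$ nearest to $x$. By the tubular neighborhood theorem, every $u\in N_x$ close to $x$ has $x$ as its unique nearest point in $Gx$.

The *saturation* $\bar G$ is the compact group of all orthogonal maps that preserve each $G$-orbit. It has the same orbits as $G$.

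**Lemma 1.** *(a) If $X$ is skew and $Xx\in\mathfrak gx$ on a nonempty open set, then $X$ belongs to the Lie algebra of $\bar G$. Thus such $X$ form a Lie algebra, and satisfy $Xx\in\mathfrak gx$ everywhere.*

*(b) If a linear map $s$ on a subspace $S$ satisfies $sx\in Gx$ on a nonempty open subset of $S$, it does so on all of $S$.*

*Proof:* For an invariant polynomial $p$, the polynomial $\langle\nabla p(x),Xx\rangle$, respectively $p(sx)-p(x)$, vanishes on an open set and hence identically. Invariant polynomials separate the orbits of a compact group. ■

**Polar groups.** A group is *polar* if some subspace meets every orbit, always orthogonally. Dadok [13] proved that a connected polar group has the same orbits as the isotropy representation of a Riemannian symmetric space. Consequently the space is an orthogonal sum of the fixed subspace and nontrivial irreducible subspaces, and orbits are products of orbits in the summands. Each irreducible summand can be identified with $\mathfrak p$ in the Cartan decomposition $\mathfrak k\oplus\mathfrak p$ of a noncompact real simple Lie algebra, with the orbits of $\exp(\operatorname{ad}\mathfrak k)$.

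Fix a maximal abelian subspace $\Sigma\subseteq\mathfrak p$; its dimension is the *rank*. Rank one means transitivity on spheres. We need four facts about this action.

- **(P1)** Every orbit meets $\Sigma$ orthogonally, in one orbit of a finite reflection group, the Weyl group. If $u\in\Sigma$ is *regular*, meaning on no mirror, then $N_u=\Sigma$ and $D(u)$ is the closed chamber containing $u$.
- **(P2)** If $x,u\in\Sigma$ and $u$ is regular, then $N_x=\Sigma+\mathfrak k_xu$.
- **(P3)** In rank at least two, the subalgebras $\mathfrak k_x$ with $0\neq x\in\Sigma$ span $\mathfrak k$.
- **(P4)** For $x\ne0$, the set $\{X\in\mathfrak k:XN_x\subseteq\mathfrak kx\}$ generates the Lie algebra $\mathfrak k$.

The first three follow from the restricted root decomposition [14]: for $x\in\Sigma$,
$$\mathfrak k_x=\mathfrak m+\sum_{\alpha(x)=0}\mathfrak k_\alpha,\qquad N_x=\Sigma+\sum_{\alpha(x)=0}\mathfrak p_\alpha,$$
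where $\mathfrak m$ is the centralizer of $\Sigma$ in $\mathfrak k$, and $\mathfrak k_\alpha u=\mathfrak p_\alpha$ for regular $u$.

For (P4), let $\mathfrak r$ be the Killing-orthogonal complement of $\mathfrak k_x$ in $\mathfrak k$. Since $N_x$ is the centralizer of $x$ in $\mathfrak p$, we have $[N_x,N_x]\subseteq\mathfrak k_x$. Invariance of the Killing form gives $\mathfrak rN_x\perp N_x$. The subalgebra generated by $\mathfrak r$ is normalized by $\mathfrak r$ and $\mathfrak k_x$, so it is an ideal. The complementary ideal lies in $\mathfrak k_x$ and therefore annihilates the orbit of $x$, which spans $\mathfrak p$. The action is faithful, so that ideal is zero.

## 3 Main Results

Given $G$, we ask which $g$ decompose with every $G$-invariant $f$, and then which $f$ decompose with all those $g$. Sharing a symmetry is not enough.

**Example 1.** On $\mathbb R^2$, both $f=\iota_{\{x_1=x_2\}}$ and $g(x)=|x_2|$ are invariant under $\{\pm\mathsf{Id}\}$. At $y=(1,0)$ we have $\mathsf P_{f+g}y=(0,0)$ but $\mathsf P_f\mathsf P_gy=(\frac12,\frac12)$.

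### 3.1 An Additivity Condition

Here $\mathcal H$ and $G$ are arbitrary.

**Definition 1.** A gauge $\kappa$ is *$G$-additive* if $\kappa(x+u)=\kappa(x)+\kappa(u)$ whenever $x,u$ are aligned.

For coordinate permutations this is the comonotonic additivity of Choquet integrals [11]. A matrix version, with unitary invariance assumed, is studied in [12].

**Theorem 1.** *For $g\in\Gamma_0$ the following are equivalent:*

*i) $(f,g)$ decomposes for every $G$-invariant $f\in\Gamma_0$;*

*ii) $(f,g)$ decomposes for every real-valued, differentiable, $G$-invariant $f\in\Gamma_0$;*

*iii) $g$ is a constant plus a $G$-additive gauge.*

*Proof:* iii) ⟹ i): Let $\kappa$ be the gauge, $v\in\partial\kappa(x)$ and $z=\mathsf P_fx$. By (3), $\langle v,x\rangle=\kappa(z)+\kappa(x-z)$. As $\langle v,\cdot\rangle\le\kappa$, this forces $\langle v,z\rangle=\kappa(z)$. Thus (1) holds.

i) ⟹ ii) is clear.

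ii) ⟹ iii): Let $v\in\partial g(x)$ and let $f$ be as in ii). Then $z=\mathsf P_fx$ equals $\mathsf P_{f+g}(x+v)$, and $\nabla f(z)=x-z$, so $v\in\partial g(z)$. Thus (1) holds for these $f$.

For any invariant $f\in\Gamma_0$, the Moreau envelope with parameter $\mu>0$ is as in ii). Its proximal map is $\mathsf{Id}+(\mathsf P_{(1+\mu)f}-\mathsf{Id})/(1+\mu)$, which tends pointwise to $\mathsf P_f$ as $\mu\to0$. Since $\partial g$ has closed graph, (1) holds for $f$ too.

Taking $f=\iota_{\{0\}}$ gives $\partial g(x)\subseteq\partial g(0)$. Hence $\kappa=g-g(0)$ is the support function of $\partial g(0)$, a gauge. Applying (1) to an invariant $f$ and to $f^*$ gives
$$\kappa(\mathsf P_fy)+\kappa(\mathsf P_{f^*}y)\le\kappa(y)\tag{4}$$
whenever $\partial\kappa(y)\ne\emptyset$. For any $y\in\operatorname{dom}\kappa$, the points $y_n=\mathsf P_{\kappa/n}y$ have subgradients, converge to $y$, and satisfy $\kappa(y_n)\le\kappa(y)$. Lower semicontinuity extends (4) to all $y$.

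If $x,u$ are aligned, then $x\in\partial\sigma_x(u)$, so $\mathsf P_{\sigma_x}(x+u)=u$. Now (4) with $f=\sigma_x$ reads $\kappa(u)+\kappa(x)\le\kappa(x+u)$. The reverse inequality holds for every gauge. ■

The following tool will let us test with one gauge. Its fixed-point step is the classical resolvent identity argument; see [18].

**Lemma 2.** *If $\kappa$ is a real-valued gauge, $0\in\operatorname{dom}f$, and $(f,\kappa)$ decomposes, then (1) holds with $g=\kappa$.*

*Proof:* We first show that $(f,t\kappa)$ decomposes for $t\ge1$. Let $z=\mathsf P_{f+t\kappa}y$. By the sum rule, $y=x+tw$ with $w\in\partial\kappa(z)$ and $x$ in the closed convex set $F=z+\partial f(z)=\mathsf P_f^{-1}(z)$. For $p\in F$ we have $\mathsf P_f\mathsf P_\kappa(p+w)=\mathsf P_{f+\kappa}(p+w)=z$. So the contraction
$$p\mapsto\mathsf P_\kappa\big(w+x/t+(1-1/t)p\big)$$
maps $F$ into itself. Its fixed point satisfies $(y-p)/t\in\partial\kappa(p)$. Thus $\mathsf P_{t\kappa}y\in F$, as required.

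Now let $x$ be arbitrary and $v\in\partial\kappa(x)$. Then $z=\mathsf P_fx=\mathsf P_{f+t\kappa}(x+tv)$ for all $t\ge1$. Comparing the objective at $z$ and at $0$ gives
$$\mathsf q(z-x)+f(z)+t\big(\kappa(z)-\langle v,z\rangle\big)\le\mathsf q(x)+f(0).$$
Letting $t\to\infty$ yields $v\in\partial\kappa(z)$. ■

### 3.2 Invariance with a Chamber

Call $a$ a *chamber vector* if $D(a)$ meets every orbit and any two vectors of $D(a)$ are aligned. This makes $D(a)$ the cone of a normal decomposition system [7]. By Dadok's theorem and (P1), every connected polar group has a chamber vector.

Aligned points of one orbit coincide. So each orbit $Gx$ meets $D(a)$ in a single point $\lambda(x)$, and $\sigma_x(u)=\langle\lambda(x),\lambda(u)\rangle$. We recall the equality case of this formula (cf. [7]).

**Lemma 3.** *If $x,u$ are aligned and $U\in G$ satisfies $U(x+u)\in D(a)$, then $Ux=\lambda(x)$ and $Uu=\lambda(u)$. In particular every $\sigma_b$ is $G$-additive.*

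*Proof:* We may assume $U=\mathsf{Id}$. Put $y=x+u$ and $y'=\lambda(x)+\lambda(u)$. Alignment gives $\|y'\|=\|y\|$, while $\langle y',y\rangle=\sigma_x(y)+\sigma_u(y)\ge\|y\|^2$. Hence $y'=y$, and
$$\langle\lambda(x),x\rangle+\langle\lambda(x),u\rangle=\|x\|^2+\sigma_x(u).$$
Each term on the left is at most the corresponding term on the right. So $x=\lambda(x)$, and then $u=\lambda(u)$. ■

For arbitrary $\mathcal H$, let $\mathfrak g$ be the set of bounded skew operators $X$ with $e^{tX}\in G$ for all $t$.

**Theorem 2.** *Suppose $G$ has a chamber vector $a$, and the subgroup generated by $\exp\mathfrak g$ has the same orbits as $G$. For $f\in\Gamma_0$ with $0\in\operatorname{dom}f$, the following are equivalent:*

*i) $f$ is $G$-invariant;*

*ii) $f(x+Xx)\ge f(x)$ for all $x$ and all $X\in\mathfrak g$;*

*iii) $\mathsf P_fx$ is aligned with $x$ for all $x$;*

*iv) $(f,\kappa)$ decomposes for every $G$-additive gauge $\kappa$;*

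*v) $(f,\sigma_a)$ decomposes.*

**Remark 1.** For the full orthogonal group and $\dim\mathcal H\ge2$, every unit vector is a chamber vector and every gauge is $G$-additive. Items i)–iv) then give [1, Theorem 4], and v) says that testing $\|\cdot\|$ alone suffices. The proof of ii) ⟹ i) follows the idea of [19].

*Proof:* i) ⟹ ii): With $y=x+Xx$, the point $x=\int_0^\infty e^{-t}e^{-tX}y\,dt$ lies in the closed convex hull of $Gy$.

ii) ⟹ i): Iterating ii) gives $f((\mathsf{Id}+X/n)^{-n}x)\le f(x)$. In the limit $f(e^{-X}x)\le f(x)$, and the same holds for $-X$.

Theorem 1 gives i) ⟹ iv), and Lemma 3 gives iv) ⟹ v).

v) ⟹ iii): Choose $U$ with $x\in UD(a)$, so that $Ua\in\partial\sigma_a(x)$. By Lemma 2, $Ua\in\partial\sigma_a(\mathsf P_fx)$. So $\mathsf P_fx\in UD(a)$, and it is aligned with $x$.

iii) ⟹ i): Alignment gives $\langle\mathsf P_fx,Xx\rangle=0$ for $X\in\mathfrak g$. Hence $(f+\mathsf q)^*$, and so $f$, is invariant under each $e^{X}$. ■

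### 3.3 Compact Group Invariance

From now on $\dim\mathcal H<\infty$ and $G$ is any compact group of orthogonal maps. Our questions depend only on the orbits, so we replace $G$ by $\bar G$.

Call a $G^0$-irreducible subspace $V$ of dimension at least two a *block* if $G^0$ is polar on $V$ and $U|_V\oplus\mathsf{Id}_{V^\perp}\in G$ for every $U\in G^0$. These maps lie in $G^0$ and average to the projection onto $V^\perp$. So every other irreducible subspace is orthogonal to $V$. We obtain an orthogonal decomposition
$$\mathcal H=\mathcal H_*\oplus\mathcal H_\infty,\qquad\mathcal H_*=\mathcal H_0\oplus\mathcal H_1\oplus\dots\oplus\mathcal H_m,$$
where $\mathcal H_0$ is the fixed space of $G^0$ and $\mathcal H_1,\dots,\mathcal H_m$ are the blocks. Write $x_i$ for the component of $x$ in $\mathcal H_i$. Since $G$ normalizes $G^0$, it preserves $\mathcal H_*$.

Let $K_i$ be the group supplied by Dadok's theorem on the block $\mathcal H_i$, acting trivially on $\mathcal H_i^\perp$, and let $\Sigma_i\subseteq\mathcal H_i$ be maximal abelian. Put
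$$K=K_1\times\dots\times K_m\subseteq G,\qquad \Sigma=\mathcal H_0\oplus\Sigma_1\oplus\dots\oplus\Sigma_m,\qquad S=\Sigma\oplus\mathcal H_\infty.$$
The group $K$ is connected and polar, and on $\mathcal H_*$ it has the same orbits as $G^0$. Hence $Gx\cap\Sigma$ is finite for $x\in\mathcal H_*$. Let $\lambda:\mathcal H\to S$ be the map of Section 3.2 for $K$. It moves each block component into a fixed Weyl chamber of $\Sigma_i$ and leaves $x_0,x_\infty$ unchanged.

Let $W$ be generated by those reflections $s$ of $S$ that have normal vector in $\Sigma$ and satisfy $sx\in Gx$ for all $x\in S$. It contains the Weyl groups of the blocks. It is finite, since it fixes $\mathcal H_\infty$ and has finite orbits on $\Sigma$. A *cell* is a cone $kC$, where $k\in K$ and $C\subseteq S$ is a closed chamber of $W$. If $W$ is trivial, its only chamber is $S$.

**Theorem 3.** *For a convex $g:\mathcal H\to\mathbb R$ the following are equivalent:*

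*i) $(f,g)$ decomposes for every $G$-invariant $f\in\Gamma_0$;*

*ii) $g$ is affine on every cell;*

*iii) there are $c\in\mathbb R$, $b\in\mathcal H$, real-valued gauges $\kappa_i$ on the blocks of rank one, and a function $\ell:S\to\mathbb R$ linear on each closed chamber of $W$, such that*
$$g(x)=c+\langle b,x\rangle+\sum_{i:\ \dim\Sigma_i=1}\kappa_i(x_i)+\ell(\lambda(x)).\tag{5}$$

The proof rests on two lemmas. The first produces blocks from a local condition. It borrows the use of commuting shape operators from normal holonomy theory [16, 17], but needs none of the theorems there.

**Lemma 4.** *If $N_x\subseteq N_a$ for all $x$ in a neighborhood $\Omega$ of $a$ in $N_a$, then $a\in\mathcal H_*$.*

*Proof:* Put $T=\mathfrak ga$ and $N=N_a$. For $u\in N$ and $X,Y\in\mathfrak g$, the expression $\langle Xu,Ya\rangle$ is symmetric in $X,Y$, because $u\perp[X,Y]a$. It therefore defines a symmetric operator $A_u$ on $T$, linear in $u$, with
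$$Xu=A_u(Xa)+X^Nu.\tag{6}$$
Here $X^N$ is the compression of $X$ to $N$. We have $A_a=\mathsf{Id}$, and $A_{Zu}=[Z,A_u]$ for $Z\in\mathfrak g_a$. Shrink $\Omega$ so that $A_x$ is invertible for $x\in\Omega$.

*Commutation.* For $x\in\Omega$ the hypothesis says $T\subseteq\mathfrak gx$. By (6), $X^Nx=Yx$ for some $Y\in\mathfrak g$. Taking components in $T$ gives $A_x(Ya)=0$, so $Y\in\mathfrak g_a$. Lemma 1(a), applied to $G_a$ on $N$, now gives
$$X^Nu\in\mathfrak g_au,\qquad[X^N,Y^N]u\in\mathfrak g_au\qquad(u\in N).\tag{7}$$
For $x\in\Omega$ and $w\in N_x\subseteq N$, (6) yields
$$\langle[X,Y]x,w\rangle=\langle[X^N,Y^N]x,w\rangle+\langle[A_w,A_x]Xa,Ya\rangle.$$
The first two inner products vanish. Therefore
$$[A_x,A_w]=0\qquad(x\in\Omega,\ w\in N_x).\tag{8}$$

*Splitting.* Let $E=\{u\in N:A_u=0\}$. It is $\mathfrak g_a$-invariant, and hence $\mathfrak g$-invariant by (6) and (7). Put $V=E^\perp$ and $N'=N\cap V$. Since $\mathfrak ga\subseteq V$, the component $a_E$ is fixed by $G^0$. If $V=0$ we are done. Otherwise take $\Omega$ to be an open product $\Omega'\times\Omega_E\subseteq N'\oplus E$.

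The form $\beta(u,w)=\operatorname{tr}(A_uA_w)$ is an inner product on $N'$, and
$$\beta(Zu,w)=\operatorname{tr}\big(Z|_T[A_u,A_w]\big)\qquad(Z\in\mathfrak g_a).\tag{9}$$
For $y\in\Omega'$ we have $\mathfrak gy=\mathfrak g(y+a_E)=T\oplus\mathfrak g_ay$. By (8) and (9),
$$N_y\cap V\ \subseteq\ \{w\in N':[A_y,A_w]=0\}\ \subseteq\ \{w\in N':\beta(\mathfrak g_ay,w)=0\}.$$
The outer spaces both have dimension $\dim N'-\dim\mathfrak g_ay$. So all three coincide; call this space $M_y$.

For $x\in\Omega$, (8) now gives $N_x\subseteq M_{x_V}\oplus E=N_{x_V}$, that is, $\mathfrak gx_V\subseteq\mathfrak gx$. This persists on $G^0\Omega$, a neighborhood of $a$ in $\mathcal H$. By Lemma 1(a), $X|_V\oplus0\in\mathfrak g$ for all $X\in\mathfrak g$. Thus
$$U|_V\oplus\mathsf{Id}_E\in G\qquad(U\in G^0).\tag{10}$$

*Polarity.* Choose $y\in\Omega'$ maximizing the number of distinct eigenvalues of $A_y$. For $w\in M_y$, the operator $A_w$ is scalar on each eigenspace of $A_y$; otherwise $A_{y+\varepsilon w}$ would have more eigenvalues. So these operators commute with one another.

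For $u\in M_y$, (9) then shows that $\mathfrak g_au$ is $\beta$-orthogonal to $M_y$, whence $\mathfrak g_au\subseteq\mathfrak g_ay$. By (6) and (7), $\mathfrak gu\subseteq\mathfrak gy\perp M_y$. As a normal space, $M_y$ meets every $G^0$-orbit in $V$. So $G^0$ is polar on $V$.

By Dadok's theorem, orbits in $V$ are products over its irreducible summands. Together with (10) and saturation, this makes each nontrivial summand a block. Hence $a=a_V+a_E\in\mathcal H_*$. ■

The second lemma limits how far a gauge that is linear on cells can be from $K$-invariant. Say that a function has *type $i$* if it is continuous, positively homogeneous, depends only on $x_i$, and is linear when $\dim\Sigma_i\ge2$. These functions form a $K$-invariant vector space that is closed under locally uniform limits.

**Lemma 5.** *If a real-valued gauge $\kappa$ is linear on every cell, then $\kappa\circ U-\kappa$ has type $i$ for every $U\in K_i$.*

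*Proof:* Let $\mathcal L$ consist of the functions $h(x)=\int_K\rho(k)\kappa(kx)\,dk$ with $\rho\in C^\infty(K)$. They are smooth along $K$-orbits. The space $\mathcal L$ is stable under
$$(Xh)(x)=\tfrac{d}{dt}\big|_{t=0}h(e^{tX}x),\qquad X\in\mathfrak k.$$
For each $h\in\mathcal L$ and each cell $B$ there is a vector $v_B$ with
$$h(u)=\langle v_B,u\rangle,\qquad (Xh)(u)=\langle v_B,Xu\rangle\qquad(u\in B,\ X\in\mathfrak k).\tag{11}$$
Indeed, if $\rho\ge0$, then $h$ is a gauge linear on $B$; take a subgradient $v_B$ at a point of $\operatorname{ri}B$. By (2), $h-\langle v_B,\cdot\rangle$ attains its minimum $0$ throughout $B$, which gives (11). A general $\rho$ is a difference of nonnegative ones.

Fix $x$ with $x_i\ne0$. Let $\operatorname{St}(x)$ be the union of the cells containing $x$, and let $N$ be the orthogonal complement of $\mathfrak k_ix$ in $\mathcal H_i$. By (P1), $u_i\in N$ for all $u\in\operatorname{St}(x)$. By (11),
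$$\text{the projection of }v_B\text{ onto }\mathfrak k_ix\text{ is the same for all cells }B\ni x.\tag{12}$$
We claim that for every $Z\in\mathfrak k_i$ and $h\in\mathcal L$,
$$Zh=\langle w,\cdot\rangle\ \text{ on }\operatorname{St}(x)\quad\text{for some }w\in\mathcal H_i.\tag{13}$$
If $ZN\subseteq\mathfrak k_ix$, this follows from (11) with $w=-Zv$, where $v$ is the projection in (12). The $Z$ for which (13) holds for all $h$ form a Lie subalgebra, since $[X,Y]h$ equals $X(Yh)-Y(Xh)$ up to sign. So (P4) proves the claim.

Fix $Z\in\mathfrak k_i$ and put $h'=Zh$. If $x\in kS$, then $\operatorname{St}(x)$ contains a neighborhood of $x$ in $kS$. For $x_i\ne0$, apply (13) along the segment from $x$ to $x_i$, which lies in $kS$. This gives $h'(x)=h'(x_i)$, and continuity extends the equality to all $x$.

Suppose $\dim\Sigma_i\ge2$. Let $v_B$ now be the vectors (11) for $h'\in\mathcal L$, and let $v_B^i$ be their components in $\mathcal H_i$. Take $x,w$ as in (13) and a cell $B\ni x$. Then $v_B-w\perp\operatorname{span}B$. If $Y\in\mathfrak k_i$ and $Yx=0$, then $e^{tY}$ preserves $\operatorname{St}(x)$, so
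$$\langle v_B,Yu\rangle=(Yh')(u)=\langle w,Yu\rangle\qquad(u\in B).$$
By (P2), with $u\in\operatorname{ri}B$, we get $v_B^i-w\perp N$. Thus $h'=\langle v_B^i,\cdot\rangle$ on $B$. By (12), moreover, $v_B^i$ is the same for all cells containing $x$.

The set $\{x\in kS:x_i\ne0\}$ is connected. So the finitely many closed cells $kC$ covering $kS$ share one value $v(k)$ of $v_B^i$. If $0\ne x\in\Sigma_i$ and $k'\in K_x$, then $kS$ and $kk'S$ both contain $kx$, so $v(kk')=v(k)$. By (P3) these stabilizers generate the connected group $K$. Hence $v(k)$ is constant and $h'$ is linear.

In either rank, $Zh$ has type $i$. So does $h\circ e^Z-h=\int_0^1(Zh)\circ e^{tZ}\,dt$. Every element of $K_i$ is an exponential, and letting $\rho$ run through an approximate identity completes the proof. ■

*Proof of Theorem 3:* i) ⟹ ii): By Theorem 1, $\kappa=g-g(0)$ is a $G$-additive gauge. So is its average $\bar\kappa=\int_G\kappa\circ U\,dU$. The function
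$$U\mapsto\kappa(Ux)+\kappa(Uu)-\kappa(Ux+Uu)$$
is continuous and nonnegative. Hence $\kappa$ is additive at every pair at which $\bar\kappa$ is. It therefore suffices to show that $\bar\kappa$ is linear on each chamber of $W$.

*Step 1: $\bar\kappa=\sigma_a$ for some $a\in\mathcal H_*$.* If $\bar\kappa$ is differentiable at $x$, then differentiating $\bar\kappa(x+tu)=\bar\kappa(x)+t\bar\kappa(u)$ at $t=0^+$ gives
$$\bar\kappa(u)=\langle\nabla\bar\kappa(x),u\rangle\qquad(u\in D(x)).\tag{14}$$
Choose one such $x$ and put $a=\nabla\bar\kappa(x)$. As $D(x)$ meets every orbit, (14) gives $\bar\kappa\le\sigma_a$. As $Ga\subseteq\partial\bar\kappa(0)$, equality holds.

For every $x\in N_a$ near $a$, the nearest point of $Ga$ is uniquely $a$, so $\nabla\sigma_a(x)=a$. By (14), $D(x)\subseteq D(a)\subseteq N_a$. Since $D(x)$ contains a neighborhood of $x$ in $N_x$, we get $N_x\subseteq N_a$. Lemma 4 applies.

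*Step 2: the kinks of $\sigma_a|_S$ lie on mirrors of $W$.* If $p\in S$ is on no mirror, then $N_p\subseteq S$ by (P1). So the points of $Ga$ nearest to $p$ lie in the finite set $Ga\cap\Sigma$. By continuity, $\sigma_a|_S$ is the support function of the polytope $\operatorname{conv}(Ga\cap\Sigma)$.

Suppose it is not linear on a chamber $C$. Then the interior of $C$ meets the relative interior of the normal cone of some edge $[b,b']$. The intersection $F$ is a nonempty open subset of $S\cap n^\perp$, where $n=b-b'\in\Sigma$. For $p\in F$, the nearest points of $Ga$ are exactly $b$ and $b'$, since $Ga$ lies on a sphere. Thus $G_p$ permutes $b,b'$.

We claim that some element of $G_p$ exchanges them. Otherwise
$$\psi_\varepsilon(UG_p)=\langle U(p+\varepsilon b),\,p+\varepsilon b'\rangle$$
is a well-defined smooth function on the compact manifold $G/G_p$. The base point is critical for every $\varepsilon$, because $b,b'\in N_p$ and $\mathfrak gb=\mathfrak kb\perp S$. For $\varepsilon=0$ it is the unique maximum and is nondegenerate. For small $\varepsilon>0$, all maximizers therefore lie in a fixed coordinate ball on which $\psi_\varepsilon$ is strictly concave. So the base point is still the maximum, and $p+\varepsilon b$ and $p+\varepsilon b'$ are aligned.

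Additivity of $\sigma_a$ at this pair gives the two vectors a common nearest point in $Ga$. But their unique nearest points are $b$ and $b'$, respectively. This contradiction proves the claim.

An exchanging element sends $p+tn$ to $p-tn$. So the reflection of $S$ with normal $n$ preserves $G$-orbits on the open set $F+\mathbb Rn$. By Lemma 1(b) it belongs to $W$. Its mirror meets the interior of $C$, which is impossible.

ii) ⟹ iii): The cells are cones covering $\mathcal H$, so $\kappa=g-g(0)$ is a gauge linear on cells. Let $\operatorname{av}_i$ denote averaging over $K_i$. By Lemma 5, the $i$th term of
$$\kappa-\operatorname{av}_1\cdots\operatorname{av}_m\kappa=\sum_{i=1}^m\operatorname{av}_1\cdots\operatorname{av}_{i-1}(\kappa-\operatorname{av}_i\kappa)$$
has type $i$. The full average is $K$-invariant and linear on cells, so it has the form $\ell\circ\lambda$. The terms of rank at least two add up to $\langle b,\cdot\rangle$. A term of rank one differs from the gauge $\kappa|_{\mathcal H_i}$ by a multiple of $\|x_i\|$. That multiple is linear in $\lambda(x)$ and can be absorbed into $\ell$.

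iii) ⟹ ii): On a cell, $\lambda$ is linear with values in one chamber of $W$, and each rank-one component stays on a ray.

ii) ⟹ i): By Theorem 1 it suffices to put any $G$-aligned pair $x,u$ in a cell. The pair is $K$-aligned, so by Lemma 3 we may move it into $S$ by an element of $K$. For each reflection $s\in W$ we have $\langle sx,u\rangle\le\langle x,u\rangle$, so no mirror strictly separates $x$ from $u$. Any closed chamber containing $x+u$ therefore contains both. ■

**Corollary 1.** *Let $G$ be a connected compact group acting irreducibly, with $\dim\mathcal H\ge2$. The real-valued convex $g$ that decompose with every $G$-invariant $f$ are:*

- *the real-valued gauges plus constants, if $G$ is transitive on the unit sphere;*
- *the functions $c+\langle b,\cdot\rangle+\sigma_a$, if $G$ is polar of rank at least two;*
- *the affine functions, if $G$ is not polar.*

*Proof:* Either $\mathcal H$ is a block or $\mathcal H=\mathcal H_\infty$; apply (5). In the second case, $\ell\circ\lambda$ is an invariant $G$-additive gauge, so it is some $\sigma_a$ by Step 1. Lemma 3 gives the converse. ■

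Thus, among connected irreducible symmetries, only the radial one admits an infinite-dimensional family of real-valued regularizers.

**Example 2.** In an irreducible polar representation there are at least as many positive roots as the rank. So generic orbits have dimension at least $\frac12\dim\mathcal H$. The irreducible action of $SO(d)^3$ on $d\times d\times d$ tensors, $d\ge3$, violates this bound. Hence only affine real-valued regularizers decompose with all orthogonally invariant functions of a tensor. In particular, the tensor nuclear and spectral norms do not.

**Example 3.** If $G$ is finite, then $S=\mathcal H$ and $W$ is the subgroup generated by the reflections in $G$. Up to constants, the admissible $g$ are the support functions of the generalized Coxeter permutahedra of [20]. For all coordinate permutations these are the convex Lovász extensions, so the extension announced in [1] is the largest possible among real-valued regularizers. For cyclic shifts of $\mathbb R^d$, $d\ge3$, there are no reflections, and $g$ must be affine.

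**Example 4.** Let $G$ transform each of $m$ groups of $d\ge2$ variables orthogonally, and permute the groups. Each group is a block of rank one, and $W$ consists of the signed permutations. The admissible $g$ are the convex functions
$$c+\sum_i\kappa_i(x_i)+\ell(\|x_1\|,\dots,\|x_m\|),$$
where the $\kappa_i$ are real-valued gauges and $\ell$ is the Lovász extension of a set function.

### 3.4 Cone Invariance

We now determine the partners of the regularizers (5). Choose $a\in\Sigma$ on no mirror of $W$ and put
$$\kappa_0(x)=\max_{k\in K,\ w\in W}\langle kwa,x\rangle.$$

**Theorem 4.** *For $f\in\Gamma_0$ with $0\in\operatorname{dom}f$, the following are equivalent:*

*i) $f$ is $K$-invariant, and $f(x+y)\ge f(x)$ whenever $x$ lies on a mirror $M\subset S$ of $W$ and $y\in S$ is perpendicular to $M$;*

*ii) $\mathsf P_f$ maps every cell into itself;*

*iii) $(f,g)$ decomposes for every convex $g$ of the form (5);*

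*iv) $(f,\kappa_0)$ decomposes.*

**Remark 2.** For $G=\{\pm1\}$ on $\mathbb R$, item i) says that $0$ minimizes $f$. This is the one-dimensional condition in [1, Theorem 4]. For any finite reflection group, i) ⟺ ii) answers the question in [1, Section 3.4] for its chambers. For coordinate permutations we may take $\kappa_0=\sum_{i<j}|x_i-x_j|$, and i) says that replacing two coordinates by their mean never increases $f$. The equivalence i) ⟺ ii) is in the spirit of Brézis's criterion for invariant convex sets [18].

*Proof:* i) ⟹ ii): By (3) and (P1), $\mathsf P_f$ maps the points of $S$ off the mirrors into $S$. By continuity it preserves $S$. Let $x\in S$ and $z=\mathsf P_fx$. Suppose $x$ lies in a closed half-space of $S$ bounded by a mirror, and $z$ does not. The projection of $z$ onto that mirror is strictly closer to $x$ and has no larger value of $f$, a contradiction. So chambers are preserved, and $K$-equivariance gives ii).

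ii) ⟹ i): The points $x$ and $\mathsf P_fx$ lie in a common subspace $kS$, so $\mathsf P_fx\perp\mathfrak kx$. Thus $(f+\mathsf q)^*$, and hence $f$, is $K$-invariant.

For $x$ on a mirror $M$, the intersection of the chambers containing $x$ lies in $M$. So $\mathsf P_f(M)\subseteq M$. The restriction $f_M=f|_M$ is proper, since $0\in\operatorname{dom}f$. If $u\in\partial f_M(z)\subseteq M$, then $\mathsf P_f(z+u)=\mathsf P_{f_M}(z+u)=z$, so $u\in\partial f(z)$. For $x,y$ as in i), this gives
$$f(x+y)\ge f(z)+\langle u,x-z\rangle.$$
The supremum of the right side over all such $(z,u)$ is $f(x)$.

ii) ⟹ iii): Let $x\in kS$. The intersection of the cells $kC$ containing $x$ is a convex cone with $x$ in its relative interior. It contains $\mathsf P_fx$, and $g$ is affine on it. So (2) gives (1).

iii) ⟹ iv) ⟹ ii): As at the start of Step 2, $\kappa_0|_S$ is the support function of $KWa\cap S=Wa$. Moreover, $\kappa_0(x)=\langle wa,x\rangle$ forces $x\perp\mathfrak kwa$, and hence $x\in S$. Therefore, if $C$ is the chamber containing $wa$,
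$$\{x:kwa\in\partial\kappa_0(x)\}=kC.$$
So $\kappa_0$ is linear on cells and has the form (5), which gives iii) ⟹ iv). Under iv), Lemma 2 shows that $\mathsf P_f$ preserves each of these sets. ■

We can now say exactly which symmetries admit a characterization like Yu's with real-valued tests.

**Corollary 2.** *For a compact group $G$ the following are equivalent:*

*i) there is a family $\mathcal G$ of real-valued convex functions such that an $f\in\Gamma_0$ with $0\in\operatorname{dom}f$ is $G$-invariant if and only if $(f,g)$ decomposes for all $g\in\mathcal G$;*

*ii) there is such a family consisting of one gauge;*

*iii) $G$ has the same orbits as a connected polar group.*

*Proof:* Theorem 2 gives iii) ⟹ ii), and ii) ⟹ i) is clear.

Assume i). By Theorems 1 and 3, every member of $\mathcal G$ has the form (5). Suppose $G$ and $K$ have different orbits. Since $KS=\mathcal H$, continuity gives a point $p\in S$ on no mirror and $U\in G$ with $Up\notin Kp$. The orbit $Kp$ misses all mirrors. Choose a smooth, compactly supported, $K$-invariant $\psi$ that equals $1$ at $p$ and vanishes near $Up$ and near the mirrors.

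For small $\varepsilon>0$, the function $f=\mathsf q+\varepsilon\psi$ is convex and $K$-invariant, with $\nabla f(x)=x$ on every mirror. It therefore satisfies Theorem 4 i), and so decomposes with all of $\mathcal G$. But $f(Up)\ne f(p)$, a contradiction. Hence $G$ has the orbits of $K$. ■

## 4 Conclusion

The pairing of radial functions with gauges has a counterpart for every compact group. Only two parts of the group matter: its polar blocks and its reflections. They determine both the real-valued regularizers that always decompose and the functions that decompose with all of them. For extended-valued regularizers, and in infinite dimensions, Theorem 1 still gives an exact criterion, but we have not derived an explicit list like (5).
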